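\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{braket}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{pf}{{\noindent\it Proof}\quad}{\hfill $\square$\par}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Universality of the Inhomogeneous Tavis-Cummings Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the Tavis-Cummings model with constant parameters is universal when many atoms are excited and the atomic frequencies can be chosen individually. Cavity leakage is the only dissipation considered. First, every real local qubit Hamiltonian is simulated, for polynomial times and with inverse polynomial error, by a Tavis-Cummings model of polynomial size and polynomially bounded parameters in which all atoms but one have the same coupling strength. Hence estimating the excitation probability of one atom at a given time is BQP-complete. Second, when the couplings can be chosen too, the finite-time input-output behavior of any qubit system with a real, excitation-conserving Hamiltonian and one radiating qubit is a limit of Tavis-Cummings models. It follows that a Tavis-Cummings model, started with some atoms excited and never controlled, can emit any multi-photon wave packet in a finite time window with arbitrarily small error. It can likewise map one finite orthonormal family of multi-photon pulses to another, provided that the outputs come after the inputs and all photon numbers change by the same amount. No resource bounds are claimed for the photonic results.
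\end{abstract}

\begin{IEEEkeywords}
Tavis-Cummings model, open quantum systems, multi-photon states, realization theory, quantum complexity.
\end{IEEEkeywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

Tavis and Cummings diagonalized the Hamiltonian of $N$ identical two-level atoms in a single-mode cavity in 1968 \cite{TC68}. The Hamiltonian remains solvable by the Bethe ansatz when the atoms have different frequencies, as long as they share one coupling strength \cite{Gaudin76,DPS04}. Much less is known when the couplings differ as well; see, e.g., \cite{WPC23}. Dong, Zhang, Wu and Wu \cite{DZWW} studied this inhomogeneous model, with a leaky cavity, as an input-output system. For one excitation they reduced it to a linear system of order $N+1$. For $R$ excitations they gave a recursion on a space of dimension $2^N(R+1)$, computed excitation probabilities and two- and three-photon output states for a few atoms, and pointed out that the linear method does not extend. Their work leads to two questions. Does the multi-excitation dynamics have some other tractable description? And which multi-photon states can the model produce?

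This paper answers both questions for finite-time dynamics. There is no efficient classical method unless quantum computers can be simulated classically, and every multi-photon state can be approximated. The contributions are as follows.

In section \ref{sec:model} one strongly coupled atom is used to suppress the exchange of single excitations among the other atoms. What remains is a resonant exchange of \emph{pairs} of excitations, determined by additive relations among the atomic frequencies. In section \ref{sec:program} these relations are chosen so that the pair exchange reproduces a prescribed qubit Hamiltonian.

In section \ref{sec:closed} we prove that every real local Hamiltonian is simulated with polynomial resources by a model in which $N-1$ atoms have the same coupling (Theorem \ref{thm:closed}). Estimating the excitation probability of the first atom, the quantity computed in \cite[Sec. V]{DZWW}, is therefore complete for BQP, the class of problems that quantum computers solve in polynomial time (Theorem \ref{thm:bqp}). Thus changing one coupling strength turns a Bethe-solvable Hamiltonian into a universal one.

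In section \ref{sec:open} the couplings are free and the input field is arbitrary. Every qubit system with a real, excitation-conserving Hamiltonian and one radiating qubit is a limit of Tavis-Cummings models (Theorem \ref{thm:open}). The model can then approximate any map between finite orthonormal families of multi-photon pulses, if the outputs follow the inputs in time and the photon numbers change by a common amount (Theorem \ref{thm:photon}). In particular it can emit any multi-photon wave packet in a finite window, to any accuracy. These are existence results, and some atoms stay excited at the end of the window.

Quantum algorithms for the open Tavis-Cummings model and its lattice version are given in \cite{Sims25,Sarkar26}; to our knowledge no hardness result was known for the single-cavity model. Earlier universality results differ from ours in the resources they use. With time-dependent controls, the Tavis-Cummings interaction generates all permutation-invariant gates \cite{DM25}, and switched $XY$ gates are universal on connected graphs other than paths and cycles \cite{BC14}. The time-independent constructions of \cite{CGW13,CMP18} use extended interaction graphs, whereas here the graph is a star. Closest in spirit is the BQP-completeness of time-independent fermionic impurity models \cite{ABC26} (see also \cite{PS26,Imp26}). There an engineered quartic interaction acts on a fixed number of modes, and the circuit is stored in wave packets of the bath. Here the interaction is prescribed and the circuit is stored in the frequencies. On the photonic side, multi-photon states and gates have been designed with time-dependent control \cite{SSV05,KJG21}, and particular two-photon gates with passive scatterers \cite{BrC16,TC23,DK26}.

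The proofs borrow Feynman's cursor \cite{Feynman85}, perturbative gadgets \cite{KKR06,BDL11}, the Trotter-Kato approach to quantum stochastic limits \cite{BHS08}, and the Floquet lattice \cite{Shirley65}, a version of which is used in \cite{PS26}. Few-body Hamiltonians selected by resonance also occur in \cite{Imp26}. The steps specific to this paper are Lemmas \ref{lem:hub}, \ref{lem:freq} and \ref{lem:route}.

{\it Notation.} We take $\hbar=1$ and write $\ii$ for the imaginary unit. The adjoint of $X$ is $X^\ast$, its transpose is $X^\top$, and a bar denotes complex conjugation. For atom $j$, $\sigma_j=\ket{g_j}\bra{e_j}$ and $n_j=\sigma_j^\ast\sigma_j$. The qubits to be simulated have lowering operators $\tau_q=\ket{0}\bra{1}$. An operator is \emph{real} if its matrix in the product basis is real. Identity factors are omitted.

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:pre}

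\subsection{Quantum systems and fields}

A system with one input channel is a pair $(L,H)$, where $L$ is the coupling operator and $H$ the Hamiltonian. The joint evolution of system and field is the unitary solution \cite{HP84} of
\begin{equation}\label{eq:qsde}
dU(t)=\left[-\ii H_{\rm eff}\,dt+L\,dB_{\rm in}^\ast-L^\ast dB_{\rm in}\right]U(t),
\end{equation}
with $U(0)=I$ and $H_{\rm eff}=H-\frac{\ii}{2}L^\ast L$. The vacuum of the field is $\Phi_0$. In this section all systems are finite-dimensional and time-independent, and $G(t)=e^{-\ii tH_{\rm eff}}$.

\subsection{Continuous-mode multi-photon states}

A $p$-photon state has the form
\[
\ket{p_\xi}=\int_{0<t_1<\cdots<t_p}\xi(t_1,\ldots,t_p)\prod_{l=1}^p dB_{\rm in}^\ast(t_l)\ket{\Phi_0}.
\]
We identify it with its pulse shape $\xi$, which has the same norm in $L^2$. It is \emph{supported} in an interval if $\xi$ vanishes unless all $t_l$ lie in that interval. For $\xi$ supported in $[0,T]$, iteration of \eqref{eq:qsde} gives
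\begin{align}
\bra{p_\xi}U(T)\ket{\Phi_0}&=\int\bar\xi\,G(T-t_p)L\cdots LG(t_1),\label{eq:emit}\\
\bra{\Phi_0}U(T)\ket{p_\xi}&=(-1)^p\!\int\xi\,G(T-t_p)L^\ast\cdots L^\ast G(t_1).\label{eq:absorb}
\end{align}
The integrals are over ordered times, and the factor between the $l$th and $(l+1)$th coupling operators is $G(t_{l+1}-t_l)$. Formula \eqref{eq:emit} is the one used in \cite[Sec. VI]{DZWW}.

\subsection{Comparison of two systems}

For $\alpha,\beta\in\mathbb C$ put
\[
H^{\alpha\beta}=H_{\rm eff}+\ii\bar\beta L-\ii\alpha L^\ast .
\]

\begin{definition}\label{def:rep}
Let $\cE$ be an isometry from the space of $(L_\star,H_\star)$ to that of $(L,H)$, and let $\theta\in\mathbb R$. The system $(L,H)$ \emph{reproduces} $(L_\star,H_\star)$ at $(\alpha,\beta)$ with error $\eta$, encoding $\cE$ and offset $\theta$ if there is an operator $\cV$ such that
\[
\|\cV-\cE\|\le\eta,\qquad \|(H^{\alpha\beta}-\theta)\cV-\cV H_\star^{\alpha\beta}\|\le\eta .
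\]
\end{definition}

Two such relations with errors $\eta_1,\eta_2\le1$ compose to one with error $2(\eta_1+\eta_2)$: multiply the operators $\cV$, multiply the encodings, and add the offsets. Encodings and offsets will never depend on $(\alpha,\beta)$. Part (ii) of the next lemma is a simple case of the method of \cite{BHS08}.

\begin{lemma}\label{lem:compare}
(i) Suppose that $(L,H)$ reproduces $(0,H_\star)$ at $(0,0)$ with error $\eta$. Then for every unit vector $\psi$,
\[
\|e^{\ii\theta t}U(t)(\cE\psi\otimes\Phi_0)-\cE e^{-\ii tH_\star}\psi\otimes\Phi_0\|^2\le2(2+t)\eta .
\]
(ii) Let $(L_\nu,H_\nu)$ be systems on one space, with one encoding $\cE$ and offsets $\theta_\nu$. Suppose that at every $(\alpha,\beta)$ they reproduce $(L_\star,H_\star)$ with error tending to zero. Then $e^{\ii\theta_\nu t}U_\nu(t)\cE\to\cE U_\star(t)$ strongly for every $t\ge0$.
\end{lemma}

\begin{pf}
Completing the square shows that the Hermitian part of $-\ii H^{\alpha\beta}$ is at most $|\alpha-\beta|^2/2$. Duhamel's formula therefore gives
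\begin{equation}\label{eq:duhamel}
\|e^{-\ii t(H^{\alpha\beta}-\theta)}\cE-\cE e^{-\ii tH_\star^{\alpha\beta}}\|\le(2+t)\eta\,e^{t|\alpha-\beta|^2/2}.
\end{equation}
Since $\bra{\Phi_0}U(t)\ket{\Phi_0}=e^{-\ii tH^{00}}$, the two unit vectors in (i) have an inner product with real part at least $1-(2+t)\eta$. This proves (i).

For (ii), take coherent input and output states whose amplitudes equal $\alpha_l$ and $\beta_l$ on the intervals $[t_{l-1},t_l)$ of a partition of $[0,t]$. By \eqref{eq:qsde}, the matrix element of $U(t)$ between them is their overlap times the time-ordered product of the operators $e^{-\ii(t_l-t_{l-1})H^{\alpha_l\beta_l}}$. Such states span a dense subspace, so \eqref{eq:duhamel} gives weak convergence. Isometries that converge weakly to an isometry converge strongly.
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Tavis-Cummings model}\label{sec:model}

\subsection{The model}

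Up to an additive constant, the model of \cite{DZWW} is
\begin{equation}\label{eq:TC}
\begin{aligned}
H_{\rm TC}&=\omega_ra^\ast a+\sum_{j=1}^N\left[\omega_jn_j+\Gamma_j(a^\ast\sigma_j+\sigma_j^\ast a)\right],\\
L&=\sqrt\kappa\,a,
\end{aligned}
\end{equation}
where $a$ is the cavity annihilation operator and all parameters are real constants.

The total excitation number of system and field is conserved. If the cavity starts empty and the input has at most $p$ photons, the cavity can thus be truncated at $N+p+5$ photons without changing the evolution. Such inputs are dense, and the estimates below involve at most five cavity photons, so they do not depend on the truncation. Lemma \ref{lem:compare} may therefore be applied to \eqref{eq:TC}.

We call the cavity together with atom $N$ the \emph{hub}. Its states are $\ket{pg}$ and $\ket{pe}$, where $p$ counts photons. Atoms $1,\ldots,N-1$ are the \emph{program atoms}, and from now on sums over $j$ run over them.

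\subsection{The corresponding pair-exchange model}

Fix distinct integers $m_j$, weights $w_j>0$, real numbers $v_j$, an integer $E$, and $M\ge1$. Put
\[
D=\sum_jm_jn_j,\qquad J=\sum_jw_j\sigma_j,
\]
and let $P$ project onto the eigenspace $D=E$. The \emph{pair-exchange model} acts on the range of $P$, with
\begin{equation}\label{eq:pair}
H_{\rm pair}=P\Big[\sum_jv_jn_j+\frac{M^2}{4}J^{\ast2}J^2\Big]P .
\end{equation}
It is \emph{closed} if $L_{\rm pair}=0$. It is \emph{open} if one program atom $A$, the \emph{antenna}, has $m_A=0$, and $L_{\rm pair}=\sqrt\gamma\,\sigma_A$ with $\gamma>0$.

Given $0<\delta\le1$, $0\le\kappa_0\le1$ and $\rho\ge0$, set $b=3M^2/8$ and $\Omega=b\delta^{-4}$. Choose the parameters of \eqref{eq:TC} as
\begin{equation}\label{eq:par}
\begin{gathered}
\omega_r=-2\Omega,\quad\kappa=\kappa_0\Omega,\quad\Gamma_N=\Omega,\quad\omega_N=\rho\delta\Omega,\\
\Gamma_j=w_j\delta\Omega,\quad\omega_j=(\delta^2m_j-\delta^3\rho w_j^2+\delta^4u_j)\Omega
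\end{gathered}
\end{equation}
for $j<N$, where
\begin{equation}\label{eq:u}
u_j=\frac{v_j}{b}+w_j^2\Big(2\rho^2+m_j-\rho^2\sum_{j'\ne j}\frac{w_{j'}^2}{m_j-m_{j'}}\Big).
\end{equation}

\begin{lemma}\label{lem:hub}
With the encoding $\psi\mapsto\psi\otimes\ket{0g}$ and the offset $\Omega\delta^2E$, the Tavis-Cummings model \eqref{eq:par} reproduces the pair-exchange model as follows.

(i) In the closed case take $\rho=0$ and $\kappa_0\le\delta$. The error at $(0,0)$ is at most $C\delta$, where $C$ is a fixed polynomial in $N$, $M$ and $\max_j(|m_j|+w_j+|v_j|)$.

(ii) In the open case take $\kappa_0>0$ and fix $\rho$ by $b\kappa_0\rho^2w_A^2=\gamma$. The error at $(\alpha,\beta)$ is at most
\begin{equation}\label{eq:huberr}
\frac{\gamma}{w_A^2}\sum_{j\ne A}w_j^2+C_1\kappa_0+C_2\delta .
\end{equation}
Here $C_1$ is independent of $\kappa_0,\delta,\alpha,\beta$, and $C_2$ is independent of $\delta$ and bounded for bounded $\alpha,\beta$.
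\end{lemma}

\begin{pf}
Write $H_{\rm TC}^{\alpha\beta}/\Omega=h+\sum_{l=1}^4\delta^lV_l$, where
\begin{gather*}
h=\omega_ca^\ast a+a^\ast\sigma_N+\sigma_N^\ast a,\qquad\omega_c=-2-\ii\kappa_0/2,\\
V_1=aJ^\ast+a^\ast J+\rho n_N,\qquad V_2=D+\beta_0a+\alpha_0a^\ast,\\
V_3=-\rho\sum_jw_j^2n_j,\qquad V_4=\sum_ju_jn_j,
\end{gather*}
with $\alpha_0=-\ii\alpha\sqrt{\kappa_0/b}$ and $\beta_0=\ii\bar\beta\sqrt{\kappa_0/b}$.

\emph{Elimination of the hub.} The operator $h$ annihilates $\ket{0g}$. On the hub states with $p\ge1$ excitations it has determinant $p[(p-1)\omega_c^2-1]$, of modulus at least one. Hence, starting from $X_0=\ket{0g}$, the equations
\begin{equation}\label{eq:rec}
hX_l+\sum_{l'=1}^lV_{l'}X_{l-l'}=\sum_{l'=1}^lX_{l-l'}Y_{l'},\quad\bra{0g}X_l=0,
\end{equation}
for $l=1,\ldots,4$ determine operators $Y_l$ on the program atoms and maps $X_l$ into the full space. Indeed, the $\bra{0g}$ component gives $Y_l$ and the other components give $X_l$. The range of $X_l$ has at most $l$ hub excitations. By construction,
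\begin{equation}\label{eq:XY}
\Omega^{-1}H_{\rm TC}^{\alpha\beta}X=XY+O(\delta^5),
\end{equation}
where $X=\sum_{l=0}^4\delta^lX_l$ and $Y=\sum_{l=1}^4\delta^lY_l$.

Using $h\ket{0e}=\ket{1g}$ we find $Y_1=0$, $X_1=-\ket{0e}J$, $Y_2=D$, and
\begin{align*}
X_2={}&\frac{\omega_c\ket{1e}-\ket{2g}/\sqrt2}{\omega_c^2-1}\,J^2\\
&+\rho(\ket{1g}-\omega_c\ket{0e})J-\alpha_0\ket{0e}.
\end{align*}
Thus $Y_3=\rho F$ with $F=\sum_{j\ne j'}w_jw_{j'}\sigma_j^\ast\sigma_{j'}$. Put $\chi=\omega_c/(1-\omega_c^2)$. Since $\bra{0e}h=\bra{1g}$, the $\bra{0e}$ component of \eqref{eq:rec} for $l=3$ reads
\[
\bra{1g}X_3=\chi J^\ast J^2+\rho^2\omega_cJ+\rho\alpha_0+[D,J].
\]
Substituting in $Y_4=V_4+J^\ast\bra{1g}X_3+\beta_0\bra{1g}X_2$ gives
\begin{align*}
Y_4={}&V_4+J^\ast[D,J]+\rho^2\omega_cJ^\ast J\\
&+\chi J^{\ast2}J^2+\rho(\alpha_0J^\ast+\beta_0J).
\end{align*}

\emph{Restriction to resonant terms.} Let $\cR=(E-D)^{-1}(I-P)$. As $D$ has integer spectrum, $\|\cR\|\le1$. As the $m_j$ are distinct, $PFP=0$. Put
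\[
\tilde Y=Y_4+\rho^2F\cR F,\qquad\tilde X=(I+\delta\rho\cR F+\delta^2\cR\tilde Y)P .
\]
Expanding the product gives
\begin{equation}\label{eq:rwa}
(Y-\delta^2E)\tilde X=\delta^4P\tilde YP+O(\delta^5).
\end{equation}

We compute $PF\cR FP$. An off-diagonal element replaces excited atoms $x,x'$ by two other atoms $y,y'$ with $m_x+m_{x'}=m_y+m_{y'}$. It equals $w_xw_{x'}w_yw_{y'}$ times
\[
\frac1{m_x-m_y}+\frac1{m_{x'}-m_{y'}}+\frac1{m_x-m_{y'}}+\frac1{m_{x'}-m_y},
\]
which is zero. The diagonal part is
\[
\sum_{j\ne j'}\frac{w_j^2w_{j'}^2\,n_j(1-n_{j'})}{m_j-m_{j'}}=\sum_{j\ne j'}\frac{w_j^2w_{j'}^2\,n_j}{m_j-m_{j'}}
\]
by antisymmetry. On the range of $P$ we also have $PJ^\ast J=\sum_jw_j^2n_j$ and $PJ^\ast[D,J]=-\sum_jm_jw_j^2n_j$. With \eqref{eq:u} this yields
\begin{align}
bP\tilde YP=P\Big[&\sum_j\Big(v_j-\frac\ii2b\kappa_0\rho^2w_j^2\Big)n_j+b\chi J^{\ast2}J^2\nonumber\\
&+b\rho(\alpha_0J^\ast+\beta_0J)\Big]P.\label{eq:eff}
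\end{align}

\emph{Errors.} Let $\cV=X\tilde X$. It differs from the encoding by $O(\delta)$, and \eqref{eq:XY} and \eqref{eq:rwa} give
\[
(H_{\rm TC}^{\alpha\beta}-\Omega\delta^2E)\cV=\cV\,bP\tilde YP+O(\delta).
\]
Moreover $\chi=\frac23+O(\kappa_0)$ and $\frac23b=M^2/4$.

In case (i), \eqref{eq:eff} is therefore $H_{\rm pair}+O(\delta)$. Each remainder above is a fixed finite sum of products of boundedly many factors. On states with at most five hub excitations, every factor has norm polynomial in the listed quantities. This proves (i).

In case (ii), $PJP=w_A\sigma_AP$, because $A$ is the only atom with $m_j=0$. Since $\rho w_A\sqrt{b\kappa_0}=\sqrt\gamma$, the last term of \eqref{eq:eff} is $\ii\bar\beta L_{\rm pair}-\ii\alpha L_{\rm pair}^\ast$, and the damping of $A$ is $-\frac\ii2L_{\rm pair}^\ast L_{\rm pair}$. The damping of the other atoms and the deviation of $\chi$ from $\frac23$ are bounded by the first two terms of \eqref{eq:huberr}.
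\end{pf}

\subsection{Physical interpretation}

The transfer function from the input to the cavity amplitude vanishes at the frequency of a coupled atom; see \cite[Sec. III-B]{DZWW}. This is dipole-induced transparency \cite{WV06}. In \eqref{eq:par} all program atoms sit near the zero created by atom $N$, so the cavity hardly transmits one excitation between them. Atom $N$ cannot hold two excitations, so the cancellation fails for a pair. The term $J^{\ast2}J^2$ is the result. It moves two excitations from $x,x'$ to $y,y'$ when $m_x+m_{x'}=m_y+m_{y'}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Programming the pair exchange}\label{sec:program}

\subsection{Target systems and their encoding}

A \emph{target} is a system of $n$ qubits with
\begin{equation}\label{eq:target}
H_\star=\sum_{r=1}^K\lambda_r(O_r+O_r^\ast),\quad O_r=\prod_{q\in Q_r^+}\tau_q^\ast\prod_{q\in Q_r^-}\tau_q,
\end{equation}
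where $\lambda_r\in\mathbb R$ and $1\le|Q_r^+\cup Q_r^-|\le k$. Every real $k$-local Hamiltonian has this form up to a constant, since $I,\tau,\tau^\ast,\tau^\ast\tau$ span the real $2\times2$ matrices. There are two kinds of target.
\begin{itemize}
\item A \emph{closed} target has $L_\star=0$.
\item An \emph{open} target has $L_\star=\sqrt\gamma\,\tau_1$ with $\gamma>0$, and $|Q_r^+|=|Q_r^-|$ for all $r$. Taking $k=n$ covers every real excitation-conserving Hamiltonian, up to a constant.
\end{itemize}
A coefficient with $|\lambda_r|<1$ can be split as $(\lambda_r+2)-2$. At the cost of doubling $K$ we thus assume $|\lambda_r|\ge1$.

We now list the program atoms. A \emph{configuration} is a set of excited program atoms.

\emph{Blocks.} Qubit $q$ has two sets of atoms $\mathsf C_q^0$ and $\mathsf C_q^1$, called blocks, and all blocks are disjoint. For a closed target each block has three atoms. For an open target, $\mathsf C_1^0=\emptyset$ and $\mathsf C_1^1=\{A\}$, while $|\mathsf C_q^0|=3$ and $|\mathsf C_q^1|=4$ for $q\ge2$. In both cases the two sets
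\[
S_r^\pm=\bigcup_{q\in Q_r^\pm}\mathsf C_q^1\ \cup\bigcup_{q\in Q_r^\mp\setminus Q_r^\pm}\mathsf C_q^0
\]
have the same size $s$, with $1\le s\le4k$. The index $r$ is suppressed where possible.

\emph{Parking atoms.} Term $r$ has $s$ parking atoms of its own and $2s$ \emph{data moves}. The first $s$ carry the excitations of $S_r^-$, one at a time, to the parking atoms. The last $s$ carry them from there to $S_r^+$.

\emph{Tokens.} Term $r$ has three cycles of its own, each consisting of $2s+1$ atoms, with a marked starting atom. Each cycle holds one excitation, called a token. The move $\mathsf T_i$ advances token $i$ by one atom.

The \emph{route} of term $r$ is the sequence of $\ell=8s+3$ moves
\begin{equation}\label{eq:route}
(\mathsf T_1\mathsf T_2\mathsf T_3\mathsf D)^{2s}\,\mathsf T_1\mathsf T_2\mathsf T_3,
\end{equation}
read from the left, where $\mathsf D$ is the next data move. Each token goes once around its cycle. Write the $l$th move as $x_l\to y_l$.

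\emph{Carriers.} One atom $c_0$ is shared by all terms. Term $r$ has further atoms $c_1,\ldots,c_{\ell-1}$ of its own, and we put $c_\ell=c_0$. The \emph{steps} are the pair exchanges
\[
\{c_{l-1},x_l\}\leftrightarrow\{c_l,y_l\},\qquad l=1,\ldots,\ell .
\]

Altogether $N=O(n+kK)$. For $z\in\{0,1\}^n$, the \emph{code configuration} $S(z)$ consists of $c_0$, the starting atoms of all tokens, and the blocks $\mathsf C_q^{z_q}$. The encoding is
\begin{equation}\label{eq:enc}
\cE\ket z=\ket{S(z)} .
\end{equation}
In the Tavis-Cummings model the factor $\ket{0g}$ is appended. So $\cE\ket z$ has some atoms excited, the others in the ground state, and an empty cavity.

\subsection{The frequencies}

\begin{lemma}\label{lem:freq}
Distinct integers $m_j=O(N^5)$ with the following properties can be found in time polynomial in $N$.

(i) They sum to zero on each block. In particular, $m_A=0$ for an open target.

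(ii) Two disjoint pairs of program atoms, one of which contains at most one carrier, have equal sums if and only if they form a step.
\end{lemma}

\begin{pf}
Call the program atoms other than carriers \emph{basic}. Let $\mathbb V$ be the rational vector space generated by a symbol $\mathbf c$ and a symbol $\mm(x)$ for each basic atom, subject only to $\sum_{x\in\mathsf C}\mm(x)=0$ for each block $\mathsf C$. On each route define
\[
\mm(c_l)=\mathbf c+\sum_{l'\le l}\big(\mm(x_{l'})-\mm(y_{l'})\big).
\]
This is consistent at $l=\ell$, because the tokens return and $S_r^\pm$ are unions of blocks. The two sides of a step have equal sums. We prove two converse statements.

(a) \emph{If $x,x',y,y'$ are basic, not necessarily distinct, and $\mm(x)+\mm(x')=\mm(y)+\mm(y')$, then $\{x,x'\}=\{y,y'\}$ as multisets.}

The function $\mathbf 1_x+\mathbf 1_{x'}-\mathbf 1_y-\mathbf 1_{y'}$ on basic atoms is constant on each block and zero outside the blocks. It is positive on at most two atoms and negative on at most two. So it vanishes on every block of three or four atoms. Only its value at $A$ remains, and this vanishes because the values sum to zero.

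(b) \emph{If $c\ne c'$ are carriers, $x,y$ are basic, and $\mm(c)+\mm(x)=\mm(c')+\mm(y)$, then $\{c,x\}\leftrightarrow\{c',y\}$ is a step. In particular $x\neq y$.}

Associate with the carrier $c_l$ the token positions after $l$ moves of its route, the tokens of other routes being at their starts. Token atoms lie in no block, so their coefficients in $\mathbb V$ are well defined. Comparing them shows that at most one token has different positions at $c$ and $c'$. Every carrier other than $c_0$ has a token of its own route away from the start. Hence $c$ and $c'$ lie on one route.

They cut this route, regarded as a cycle, into two arcs. A token has the same position at $c$ and $c'$ exactly when one of the arcs does not move it. The route has at least nine token moves, in the cyclic order $\mathsf T_1,\mathsf T_2,\mathsf T_3$. So one arc moves all three tokens. The other arc then moves at most one token. By \eqref{eq:route} it contains at most one token move and at most one data move. Suppose it contains both. The token coefficients force $x$ and $y$ to be the two ends of the token move. The two ends of the data move then have equal $\mm$, contradicting (a). So the arc is a single step, and (a) identifies $x$ and $y$ with the ends of its move. This proves (b).

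The coefficient of $\mathbf c$ counts carriers. Together with (a) and (b), this shows that the vectors $\mm(j)$ are distinct and have property (ii). It remains to apply a linear functional that vanishes on none of the $O(N^4)$ nonzero differences of two $\mm(j)$, or of two pair sums.

A basis of $\mathbb V$ consists of $\mathbf c$ and the $\mm(x)$ for basic $x$, with one atom omitted from each nonempty block. In this basis each $\mm(j)$ has integer coordinates whose absolute values sum to $O(N)$. Choose the values of the functional on the basis one at a time. Each nonzero difference excludes at most one value, at the moment its last nonzero coordinate is reached. Integer values of size $O(N^4)$ therefore suffice.
\end{pf}

By (i), all code configurations have the same eigenvalue of $D$. We take this eigenvalue as $E$.

\subsection{The effective Hamiltonian}

Call a configuration \emph{legal} if it can be reached from a code configuration by steps. We choose the weights so that
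\[
W=\sum_{j\ne A}w_j^2n_j
\]
has one value on all legal configurations. For a closed target there is no antenna, terms involving $A$ are absent, and $w_j=1$ works.

For an open target, take $w_j^2=4$ on $\mathsf C_q^0$ and $w_j^2=3$ on $\mathsf C_q^1$ for $q\ge2$, so that each of these blocks has total $12$. Take $w_j=1$ on parking and token atoms. Define
\[
w_{c_l}^2=w_{c_{l-1}}^2+w_{x_l}^2-w_{y_l}^2,
\]
counting $w_A^2$ as zero in this formula. This is consistent around each route, and all values are positive if $w_{c_0}$ is large. The weight $w_A$ remains free, and the other weights do not depend on it.

\begin{lemma}\label{lem:route}
For all $M\ge C$ there are $v_j$, independent of $(\alpha,\beta)$ and with $|v_j|\le CM^3$, for which the pair-exchange model reproduces the target with encoding \eqref{eq:enc} and error at most $C/M$. For a closed target, $C$ is a fixed polynomial in $N$ and $\max_r|\lambda_r|$. For an open target, $C$ depends on the target, on $w_A$, and on a bound for $|\alpha|,|\beta|$.
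\end{lemma}

\begin{pf}
The diagonal part of $\frac14J^{\ast2}J^2$ is
\[
\sum_{j<j'}w_j^2w_{j'}^2n_jn_{j'}=\frac{W^2}2-\frac12\sum_{j\ne A}w_j^4n_j+w_A^2Wn_A .
\]
Let $W$ now denote its value on legal configurations. Choose
\[
v_A=-M^2w_A^2W,\qquad v_j=M^2\big(\tfrac12w_j^4+d_j\big)\quad(j\ne A),
\]
and the offset $\theta=M^2W^2/2$. On route $r$ put $d_{c_1}=\vartheta_rM$ and $d_{c_{\ell-1}}=M$. The numbers $\vartheta_r\ne0$ and $d_{c_0}$ are fixed below, and all other $d_j$ are zero.

A legal configuration has exactly one excited carrier. By Lemma \ref{lem:freq}, the legal configurations span an invariant subspace of $(H_{\rm pair}-\theta)/M^2$. There the diagonal entries are the $d_c$ of the excited carriers, and the off-diagonal entries belong to the steps. Step $l$ has amplitude
\[
f_l=w_{c_{l-1}}w_{x_l}w_{c_l}w_{y_l}>0 .
\]

\emph{The graph of legal configurations.} For $0<l<\ell$, the carrier $c_l$ occurs only in steps $l$ and $l+1$ of its route. Follow route $r$ from $S(z)$. Token moves are never blocked. The first $s$ data moves succeed exactly when $S_r^-\subseteq S(z)$. After them, a later data move is blocked only if it enters an antenna that is still excited. So the route can be completed exactly when $O_r\ket z\ne0$, and then it ends at $S(z')$ with $\ket{z'}=O_r\ket z$. The same holds backwards with $O_r^\ast$.

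The legal configurations outside the code thus form disjoint paths. Label the sites of a path by the index of the carrier. A \emph{complete} path has sites $1,\ldots,\ell-1$. A \emph{blocked} path has sites $1,\ldots,l-1$ or $l,\ldots,\ell-1$, where $l$ is the index of a data move and so is even. Call sites $1$ and $\ell-1$ \emph{ports}. For each $r$, each code configuration is adjacent to one port $1$ and one port $\ell-1$. Each port is adjacent to one code configuration. With respect to code and paths,
\[
\frac{H_{\rm pair}-\theta}{M^2}=\begin{bmatrix}d_{c_0}&Z_1^\top\\Z_1&Z\end{bmatrix},
\]
where $Z$ has one block for each path and $\|Z_1\|^2=\sum_r(f_1^2+f_\ell^2)$.

\emph{Inversion on one path.} Since $\ell$ is odd, deleting the ports leaves a path with an even number of sites and zero diagonal. Ordering its sites by parity shows that its matrix $Z_0$ is invertible and that $Z_0^{-1}$ has zero diagonal. By Cramer's rule, the entry of $Z_0^{-1}$ joining the two end sites is nonzero.

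For a blocked path, the Schur complement at its port is therefore exactly $\vartheta_rM$ or $M$. For a complete path, put $\varpi_r=f_2f_{\ell-1}(Z_0^{-1})_{2,\ell-2}\ne0$, a number that depends only on $r$. The restriction of $Z^{-1}$ to the two ports is
\[
\begin{bmatrix}\vartheta_rM&-\varpi_r\\-\varpi_r&M\end{bmatrix}^{-1}
=\begin{bmatrix}\frac1{\vartheta_rM}&\frac{\varpi_r}{\vartheta_rM^2}\\[2pt]\frac{\varpi_r}{\vartheta_rM^2}&\frac1M\end{bmatrix}+O(M^{-3}).
\]
Up to $O(M^{-3})$, the diagonal entries are the same for complete and blocked paths. Choose
\[
\vartheta_r=-\frac{f_1f_\ell\varpi_r}{\lambda_r},\qquad d_{c_0}=\frac1M\sum_r\Big(\frac{f_1^2}{\vartheta_r}+f_\ell^2\Big).
\]
Then the terms of order $1/M$ cancel, and
\[
M^2(d_{c_0}-Z_1^\top Z^{-1}Z_1)=H_\star+O(1/M).
\]
The columns of $Z^{-1}$ at the ports are $O(1/M)$, so $\|Z^{-1}Z_1\|=O(1/M)$. All these bounds hold in operator norm, because $Z$ is block diagonal.

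Put $\cV=\cE-Z^{-1}Z_1$. Then
\begin{align*}
(H_{\rm pair}-\theta)\cV&=\cE M^2(d_{c_0}-Z_1^\top Z^{-1}Z_1)\\
&=\cV H_\star+O(1/M).
\end{align*}
For an open target, $\sigma_A\cE=\cE\tau_1$ and $\sigma_A^\ast\cE=\cE\tau_1^\ast$. The remaining terms of $H_{\rm pair}^{\alpha\beta}$ therefore contribute an error $O(\|\cV-\cE\|)=O(1/M)$.

For a closed target all $f_l$ equal one. The entries of $Z_0^{-1}$ are then $0$ or $\pm1$, $\|Z_1\|^2=2K$, and $|\vartheta_r|=1/|\lambda_r|\le1$. Hence all constants are polynomial, as stated.
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The closed case}\label{sec:closed}

\subsection{Simulation of local Hamiltonians}

\begin{theorem}\label{thm:closed}
Let $H_\star$ be a closed target \eqref{eq:target} with $|\lambda_r|\le\lambda$, and let $T,\eps>0$. There is a Tavis-Cummings Hamiltonian with
\[
N=O(n+kK),\qquad\Gamma_1=\cdots=\Gamma_{N-1}=\Gamma\ge1,
\]
and a real $\theta$, such that for all $\kappa\in[0,\Gamma]$, $t\in[0,T]$ and unit vectors $\psi$,
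\[
\|e^{\ii\theta t}U(t)(\cE\psi\otimes\Phi_0)-\cE e^{-\ii tH_\star}\psi\otimes\Phi_0\|\le\eps .
\]
Its frequencies and couplings are bounded by a fixed polynomial in $n,K,\lambda,T,1/\eps$, and they can be computed in polynomial time.
\end{theorem}

\begin{pf}
We may assume $\eps\le1$. Put $\eta=\eps^2/(4+2T)$. A polynomially large $M$ makes the error in Lemma \ref{lem:route} at most $\eta/4$. The $m_j$ and $v_j$ are then polynomially bounded. A polynomially large $1/\delta$ makes the error in Lemma \ref{lem:hub}(i) at most $\eta/4$, and makes $\Gamma=\delta\Omega\ge1$. All program atoms have coupling $\Gamma$ because $w_j=1$. The condition $\kappa_0\le\delta$ means $\kappa\le\Gamma$, and the Hamiltonian does not depend on $\kappa_0$. Compose the two approximations and apply Lemma \ref{lem:compare}(i). The $m_j$ are supplied by Lemma \ref{lem:freq}, and the other parameters by the explicit formulas above.
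\end{pf}

\begin{remark}
A complex Hamiltonian $H_1+\ii H_2$, with $H_1,H_2$ real, needs only one more qubit. The real Hamiltonian $H_1\otimes I+H_2\otimes\ii\sigma_y$ acts as $H_1+\ii H_2$ on the eigenspace $\sigma_y=1$ of the Pauli matrix $\sigma_y$.
\end{remark}

\subsection{The excitation probability of the first atom}

Consider the following promise problem. An instance consists of rational parameters for \eqref{eq:TC}, a rational time $t\ge0$, a bound on their absolute values written in unary, and a set of initially excited atoms. The other atoms start in the ground state, the cavity is empty, and the input is the vacuum. One must decide whether atom $1$ is excited at time $t$ with probability at least $2/3$ or at most $1/3$.

\begin{theorem}\label{thm:bqp}
This problem is BQP-complete. It remains so when $\Gamma_1=\cdots=\Gamma_{N-1}=1$ and $\kappa$ is any fixed rational number in $[0,1]$.
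\end{theorem}

\begin{pf}
\emph{Membership.} The cavity holds at most $N$ photons and can be stored in $\lceil\log_2(N+1)\rceil$ qubits. Then $H_{\rm TC}$ and $L$ are sums of polynomially many Pauli strings with polynomially bounded coefficients. A master equation given in this form can be simulated for polynomial times, to constant accuracy, in quantum polynomial time \cite{CW17}.

\emph{Hardness.} Every problem in BQP is decided with error at most $1/10$ by a uniform polynomial-size circuit $G_{n'}\cdots G_1$ of Hadamard and Toffoli gates, applied to a basis state $\ket z$ and followed by measurement of one qubit $q$ \cite{Shi03,Aharonov03}. Following \cite{Feynman85,Peres85}, add clock qubits with lowering operators $\tilde\tau_0,\ldots,\tilde\tau_{n'}$, and put
\[
H_\star=\sum_{l=1}^{n'}\frac{\sqrt{l(n'+1-l)}}2\left(\tilde\tau_l^\ast\tilde\tau_{l-1}G_l+\tilde\tau_{l-1}^\ast\tilde\tau_lG_l^\ast\right).
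\]
This is real and $5$-local. Let $\ket l$ be the state in which only clock qubit $l$ is excited. On the span of the states $\ket l\otimes G_l\cdots G_1\ket z$, $H_\star$ is the $x$ component of a spin $n'/2$. At time $\pi$ it has therefore taken the state with $l=0$ to the one with $l=n'$, up to a phase.

Apply Theorem \ref{thm:closed} with $T=\pi$ and $\eps=1/20$, numbering the atoms so that atom $1$ lies in $\mathsf C_q^1$. Its excitation probability at time $\pi$ is within $1/10$ of the acceptance probability. Divide all frequencies, couplings and $\kappa$ by $\Gamma$, and multiply the time by $\Gamma$. The common coupling is now $1$, and every $\kappa\in[0,1]$ is allowed. Finally, round the frequencies, $\Gamma_N$ and the time to inverse polynomial accuracy. The generator of the master equation and its derivatives in the parameters have polynomial norm, so this changes the probability by at most $1/10$. The result is at least $0.7$ or at most $0.3$, according to the answer.
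\end{pf}

\begin{remark}
For a fixed number $R$ of excitations the relevant space has dimension $N^{O(R)}$, so the problem is classically tractable. In the hard instances $R$ grows with the circuit, and $\Gamma_N/\Gamma=1/\delta$ is polynomially large. The values $\Gamma=\kappa=1$ are those of the examples in \cite[Sec. VI]{DZWW}. With them the computation lasts for many cavity lifetimes.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The open case}\label{sec:open}

\subsection{Realization of input-output behavior}

\begin{theorem}\label{thm:open}
For every open target there are Tavis-Cummings models with a common number $N=O(n+kK)$ of atoms, evolutions $U_\nu$, and real numbers $\theta_\nu$, such that
\[
\lim_{\nu\to\infty}\|e^{\ii\theta_\nu t}U_\nu(t)\cE\Psi-\cE U_\star(t)\Psi\|=0
\]
for every $t\ge0$ and every joint state $\Psi$ of the target qubits and the input field.
\end{theorem}

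\begin{pf}
For each $\nu$ choose the parameters in the following order. Take $w_A$ so large that the first term of \eqref{eq:huberr} is at most $1/\nu$. Take $M$ so large that the error in Lemma \ref{lem:route} is at most $1/\nu$ for $|\alpha|,|\beta|\le\nu$. Take $\kappa_0$ so small that $C_1\kappa_0\le1/\nu$; this fixes $\rho$. Take $\delta$ so small that $C_2\delta\le1/\nu$ for $|\alpha|,|\beta|\le\nu$. The composed error tends to zero at each $(\alpha,\beta)$, and Lemma \ref{lem:compare}(ii) applies.
\end{pf}

\subsection{Time-varying and complex Hamiltonians}

An internal clock removes the restriction to real, constant Hamiltonians.

\begin{lemma}\label{lem:clock}
Let $H(t)$, $0\le t\le T$, be a piecewise constant, excitation-conserving qubit Hamiltonian, and let $U'$ be the evolution of $(\sqrt\gamma\,\tau_1,H(t))$, $\gamma>0$. For every $\eps>0$ there is an open target on these qubits and further clock qubits, a basis state $\varphi_0$ of the clock, and a unit vector $\varphi_T$, such that
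\[
\|U_\star(T)(\varphi_0\otimes\Psi)-\varphi_T\otimes U'(T)\Psi\|\le\eps\|\Psi\|
\]
for all system-field states $\Psi$.
\end{lemma}

\begin{pf}
Suppose two systems, with Hamiltonians $H_1,H_2$ and evolutions $U_1,U_2$, are linked by a smooth family $\cV(t)$ that intertwines their coupling operators and the adjoints of these. All terms containing the coupling operators then cancel in the It\^o differential of $U_1^\ast\cV U_2$, and
\begin{align}
&\|U_1(T)\cV(0)-\cV(T)U_2(T)\|\nonumber\\
&\qquad\le\int_0^T\|H_1\cV-\ii\dot\cV-\cV H_2\|\,dt.\label{eq:ito}
\end{align}

Extend $H$ to $[-T,T]$ by $H(-t)=\overline{H(t)}$. Its Fourier coefficients are real and conserve excitations, and its Fej\'er means converge in $L^1$. By \eqref{eq:ito} with $\cV=I$, we may assume
\[
H(t)=\sum_{|l|\le l_0}h_le^{\ii\pi lt/T},
\]
with $h_l$ real and $h_{-l}=h_l^\top$. Put $h_l=0$ for $|l|>l_0$. With a clock space $\mathbb C^{n'}$, define
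\begin{gather*}
H_\star=\frac\pi T\sum_{l=1}^{n'}l\ket l\bra l+\sum_{l,l'=1}^{n'}\ket l\bra{l'}\otimes h_{l-l'},\\
\varphi_t=\frac1{\sqrt{n'}}\sum_{l=1}^{n'}e^{-\ii\pi lt/T}\ket l,\qquad\cV(t)=\varphi_t\otimes I .
\end{gather*}
The $\bra l$ component of $H_\star\cV-\ii\dot\cV-\cV H(t)$ vanishes for $l_0<l\le n'-l_0$. The other $2l_0$ components are $O(n'^{-1/2})$. So \eqref{eq:ito} gives the estimate for large $n'$.

Both $H_\star$ and $\varphi_0$ are real. Choose a real orthonormal basis of $\mathbb C^{n'}$ that begins with $\varphi_0$, and identify it with the one-excitation basis states of $n'$ qubits. Replace the matrix units of this basis by $\tilde\tau_l^\ast\tilde\tau_{l'}$. The resulting Hamiltonian is real and conserves excitations, so it defines an open target.
\end{pf}

\subsection{Generation and processing of multi-photon states}

A spin chain can catch and release arbitrary multi-photon pulses. The proof uses the Jordan-Wigner transformation \cite{LSM61} and the fact that absorption is time-reversed emission \cite{CZKM97}.

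\begin{lemma}\label{lem:chain}
There is a sequence of open targets, with $n=1,2,\ldots$ qubits and evolutions $U^{(n)}$, having the following property. For every normalized $p$-photon state $\phi$ supported in $[0,T]$ there are vectors $x^{(n)},y^{(n)}$ with $p$ excitations such that, as $n\to\infty$,
\begin{align*}
\|U^{(n)}(T)(\ket{0^n}\otimes\phi)-x^{(n)}\otimes\Phi_0\|&\to0,\\
\|U^{(n)}(T)(y^{(n)}\otimes\Phi_0)-\ket{0^n}\otimes\phi\|&\to0 .
\end{align*}
\end{lemma}

\begin{pf}
Let $\mathcal K_n\subset L^2(0,\infty)$ be spanned by $t^le^{-t}$, $0\le l<n$. On $\mathcal K_n$, let $\partial$ be differentiation and $\mathsf e$ evaluation at zero. Integration by parts gives $\partial=-\ii\mathsf h-\frac12\mathsf e^\ast\mathsf e$ with $\mathsf h$ Hermitian. Tridiagonalize $\mathsf h$ starting from the vector $\mathsf e^\ast$, and adjust phases. This gives an orthonormal basis in which $\mathsf h$ is real and tridiagonal and $\mathsf e=\sqrt\gamma\,[1\ 0\cdots0]$. Take
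\[
H_\star=\sum_{q,q'}\mathsf h_{qq'}\tau_q^\ast\tau_{q'},\qquad L_\star=\sqrt\gamma\,\tau_1 .
\]

Under the Jordan-Wigner transformation, $H_{\rm eff}$ becomes quadratic and $\tau_1$ becomes the first fermion annihilator. The $p$-excitation space is then $\wedge^p\mathcal K_n$, and $G(t)$ acts on it as $\wedge^pe^{t\partial}$. For $t_1<\cdots<t_p$ define
\[
(\cO_nx)(t_1,\ldots,t_p)=\bra{0^n}L_\star G(t_p-t_{p-1})\cdots L_\star G(t_1)x .
\]
Since $\mathsf e\,e^{t\partial}\xi=\xi(t)$ for $\xi\in\mathcal K_n$, the anticommutation relations give
\[
\cO_n(\xi_1\wedge\cdots\wedge\xi_p)=\det[\xi_l(t_{l'})].
\]
So $\cO_n$ is an isometry into the $p$-photon states. The union of the $\mathcal K_n$ is dense, and every $L^2$ function of ordered times has an antisymmetric extension. Hence the ranges of $\cO_n$ increase to a dense subspace, and $\|\cO_n^\ast\phi\|\to1$ for every normalized $\phi$.

Put $y^{(n)}=\cO_n^\ast\phi$. By \eqref{eq:emit}, the two vectors in the second limit have inner product $\|\cO_n^\ast\phi\|^2\to1$. Their norms are at most one, so the limit holds.

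For the first limit, let $\tilde\phi(t_1,\ldots,t_p)=\overline{\phi(T-t_p,\ldots,T-t_1)}$. As $G(t)^\top=G(t)$ and $L_\star$ is real, transposing \eqref{eq:absorb} gives
\[
\langle x\otimes\Phi_0,U^{(n)}(T)(\ket{0^n}\otimes\phi)\rangle=(-1)^p\langle\tilde\phi,\cO_n\bar x\rangle .
\]
Take $x^{(n)}=(-1)^p\overline{\cO_n^\ast\tilde\phi}$ and argue as before.
\end{pf}

\begin{theorem}\label{thm:photon}
Let $0\le T_1<T_2$ and $\Delta\in\mathbb Z$. Let $\phi_1,\ldots,\phi_d$ be orthonormal states supported in $[0,T_1]$, where $\phi_i$ has $p_i$ photons. Let $\psi_1,\ldots,\psi_d$ be orthonormal states supported in $[T_1,T_2]$, where $\psi_i$ has $p_i+\Delta$ photons. For every $\eps>0$ there is a Tavis-Cummings model, an initial state
\[
\zeta=\ket{e_1\cdots e_R\,g_{R+1}\cdots g_N\,0},
\]
and a unit vector $\zeta'$ independent of $i$, such that
\[
\|U(T_2)(\zeta\otimes\phi_i)-\zeta'\otimes\psi_i\|\le\eps,\qquad i=1,\ldots,d .
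\]
\end{theorem}

\begin{pf}
Take a chain from Lemma \ref{lem:chain}. Up to errors that vanish as $n\to\infty$, it turns $\ket{0^n}\otimes\phi_i$ into some $x_i\otimes\Phi_0$ during $[0,T_1]$, and some $y_i\otimes\Phi_0$ into $\ket{0^n}\otimes\psi_i$ during $[T_1,T_2]$. By unitarity, the Gram matrices of $(x_i)$ and $(y_i)$ tend to the identity. A vanishing correction within each excitation sector makes both families orthonormal. Fix a large $n$.

Add $|\Delta|$ spare qubits. Choose basis states $\varsigma,\varsigma'$ of these whose excitation numbers satisfy $|\varsigma|-|\varsigma'|=\Delta$. Then $x_i\otimes\varsigma$ and $y_i\otimes\varsigma'$ have the same excitation number. So there is an excitation-conserving Hermitian $H_1$ with
\[
e^{-\ii H_1}(x_i\otimes\varsigma)=y_i\otimes\varsigma',\qquad i=1,\ldots,d .
\]
Add $H_1/\mu$ to the chain Hamiltonian during $[T_1,T_1+\mu]$. The vacuum-to-vacuum part of the evolution over this interval is $e^{-\ii H_1-\ii\mu H_{\rm eff}}$, which tends to $e^{-\ii H_1}$ as $\mu\to0$. Without the added term it tends to the identity. Both limits are unitary, so in both cases the probability of emission in the interval tends to zero. Hence, as $\mu\to0$, the added term just replaces $x_i\otimes\varsigma$ by $y_i\otimes\varsigma'$ at time $T_1$.

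We have obtained a piecewise constant system that maps $\ket{0^n}\otimes\varsigma\otimes\phi_i$ to $\ket{0^n}\otimes\varsigma'\otimes\psi_i$ within $\eps/3$. Apply Lemma \ref{lem:clock} with error $\eps/3$, and then Theorem \ref{thm:open} with error $\eps/3$ on these $d$ states. The initial state of the target is a basis state, so its encoding is $\zeta$ after renumbering the program atoms. Up to a common phase, $\zeta'=\cE(\varphi_{T_2}\otimes\ket{0^n}\otimes\varsigma')$.
\end{pf}

Taking $T_1=0$, $d=1$ and $\phi_1=\Phi_0$ gives the following.

\begin{corollary}\label{cor:source}
For every normalized $p$-photon state $\psi$ supported in $[0,T]$ and every $\eps>0$, there is a Tavis-Cummings model with vacuum input and an initial state of the form $\zeta$ whose output field on $[0,T]$ has fidelity at least $1-\eps$ with $\psi$.
\end{corollary}

\begin{remark}
Because $\zeta'$ does not depend on $i$, Theorem \ref{thm:photon} preserves superpositions. It covers, with a delay, the controlled-phase gate, the nonlinear sign gate, and every photon-number-conserving unitary on finitely many pulse modes with bounded photon number. The hypothesis that $\Delta$ is independent of $i$ is necessary for $\eps<1/\sqrt2$. Otherwise conservation of excitations would place $\zeta'$ within $\eps$ of two orthogonal subspaces.
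\end{remark}

\begin{remark}
The state $\zeta$ is not stationary. It supplies energy and a time reference, so the pulses must arrive in the prescribed window. The excitations left in $\zeta'$ may be radiated after $T_2$. Theorem \ref{thm:photon} and Corollary \ref{cor:source} thus concern an arbitrarily long finite window, and not the steady-state output studied in \cite{DZWW}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}

The Tavis-Cummings model reduces to a small linear system when it holds one excitation, but with many excitations it is universal. With one exceptional coupling and individually chosen frequencies, it simulates real local Hamiltonians at polynomial cost, and its finite-time excitation probabilities are BQP-complete to estimate. With free couplings, it approximately generates arbitrary multi-photon pulses in a finite window and performs the transformations of Theorem \ref{thm:photon}. The constructions require precisely tuned frequencies and neglect atomic decay outside the cavity mode. The complexity of the model with all couplings equal, the number of atoms needed for a given pulse, and the set of attainable steady-state outputs remain open.

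\end{document}
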